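# Which Side Information Can Be Used Efficiently? Empirical Likelihood Weights For Countably Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we suppose that countably many expectations are known, and ask whether other expectations can be estimated with the limiting variance of the finite-constraint efficient estimators. We give a necessary and sufficient condition for this to be possible for every bounded function, at every distribution under which the constraint functions have moments of all orders. The estimators must work for all values of the known expectations and be finitary, as they are if each sample leads them to consult finitely many of these values. The condition is that the linear combinations of constraints which are bounded below, up to multiples of one fixed envelope, be dense in mean square. When it holds, one set of empirical likelihood weights attains the bound for all square integrable functions. Thus knowing all moments of a real variable permits efficient estimation, whereas knowing that all odd moments vanish does not, even for estimators that are not finitary. Under a stronger condition we also obtain the efficient linear expansion and weak convergence over Donsker classes. For bounded constraints, such as known marginals, these require no assumption on the distribution.

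**Key Words:** empirical likelihood, infinitely many constraints, known marginals, moment problem, semiparametric efficiency, side information

## 1. Introduction

Empirical likelihood (Owen (1990, 2001)) brings known expectations into an analysis by reweighting the sample. Qin and Lawless (1994) proved that maximum empirical likelihood estimators (MELEs) are efficient under finitely many constraints. Tan and Peng (2014) emphasized that, when the side information is free of the parameter, the weights can be computed once and used for many functionals. They call the resulting estimators easy MELEs, and remark in discussing known marginals that infinitely many constraints can be handled as well. We determine how far this program can be carried.

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $Q$ on a standard Borel space $\mathscr Z$, and write $Qf=\int f\,dQ$. Fix measurable functions $u_1,u_2,\dots$.

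**(K1)** For every $j$, $Qu_j^2<\infty$ and $\mu_j=Qu_j$ is known.

Put $\mu(Q)=(Qu_1,Qu_2,\dots)$, $\mathscr U_m=\operatorname{span}\{1,u_1,\dots,u_m\}$ and $\mathscr U=\bigcup_m\mathscr U_m$. Let $\Pi_Q$ be the projection onto the closure of $\mathscr U$ in $L^2(Q)$. The easy MELE of $Q\psi$ based on $m$ constraints has asymptotic variance $\inf_{u\in\mathscr U_m}Q(\psi-u)^2$. As $m$ grows, this decreases to

$$V(Q)=\inf_{u\in\mathscr U}Q(\psi-u)^2=Q(\psi-\Pi_Q\psi)^2 .$$

This is the semiparametric information bound when the tangent space is the whole orthogonal complement $\mathscr U^\perp$; compare Koshevnik and Levit (1976). We say that $T_n$ *attains the bound* at $Q$ if

$$\liminf_{n\to\infty}Q^n\big(\sqrt n\,|T_n-Q\psi|\le c\big)\ge P\big(|\mathscr N(0,V(Q))|\le c\big),\qquad c>0. \tag{1.1}$$

No regularity of $T_n$ is required.

For a finite measurable function $G\ge1$ and a number $q>2$, define

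$$\begin{aligned}
\mathscr U^+(G)&=\{u\in\mathscr U: u\ge -CG\text{ for some }C>0\},\\
\mathscr U^q(G)&=\{u\in\mathscr U: |u|^q\le u'+CG^q\text{ for some }u'\in\mathscr U,\ C>0\}.
\end{aligned}$$

The inequalities are meant pointwise. The class of distributions in our characterization is specified by envelopes.

**(K2)** The finite measurable functions $G_j\ge1$ satisfy $G_j^2\le G_{j+1}$, and each $|u_i|$ is bounded by a multiple of some $G_j$. We set $\mathscr P=\{Q:QG_j<\infty\text{ for all }j\}$.

The default choice is $G_j=(1+|u_1|+\dots+|u_j|)^{2^j}$. Then $\mathscr P$ consists of the distributions under which every $u_i$ has moments of all orders. Our criterion is the following.

**(K3)** There is an index $j$ such that, for every $Q\in\mathscr P$, the cone $\mathscr U^+(G_j)$ is dense in $\mathscr U$ in $L^2(Q)$.

An estimator is a sequence of functions $T_n(z;\mu)$, measurable in the sample $z$ and defined for all $\mu\in\mu(\mathscr P)$. We call it *finitary* if $T_n(z;\mu^{(i)})\to T_n(z;\mu)$ for all $n$ and $z$ whenever $\mu^{(i)}$ agrees with $\mu$ in its first $i$ coordinates. Any procedure that stops after looking up finitely many $\mu_j$ is finitary, however many it looks up and however it chooses them.

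Theorem 4.2 below is our main result. Under (K2), *finitary estimators attaining the bound throughout $\mathscr P$ exist for all bounded $\psi$ if and only if (K3) holds*. In that case a single set of empirical likelihood weights works for every $\psi\in L^2(Q)$. Theorem 4.3 removes the word "finitary" from the negative half when each cone $\mathscr U^+(G_j)$ is finite dimensional.

The sufficiency half, Theorem 4.1, needs fewer moments. It gives (1.1) when $\mathscr U^+(G)$ is dense, and the efficient linear expansion when $\mathscr U^q(G)$ is dense. We do not claim that expansion under (K3) alone. The results are pointwise in $Q$, and our rule for selecting constraints is not tuned for moderate samples.

Earlier work gives sufficient conditions. Bickel, Ritov and Wellner (1991) treated two known marginals, and Peng and Schick (2005) equal marginals, under assumptions on the joint distribution. Wang and Peng (manuscript) studied easy MELEs for these two problems and for symmetry. Donald, Imbens and Newey (2003), Hjort, McKeague and Van Keilegom (2009), and Chang, Chen and Chen (2015) let the number of constraints grow under eigenvalue and growth conditions. Theorem 4.1 has no such conditions.

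On the negative side, Ritov and Bickel (1990) showed that an information bound can be unattainable, for example for the integrated squared density. Here both the functional and the constraints are linear, and the sample mean is always $\sqrt n$-consistent. Klaassen (1987) reduced efficient estimation to estimation of the influence function. To our knowledge, no necessary and sufficient condition on the constraint functions themselves has been given.

The obstruction we use goes back to Bahadur and Savage (1956): mass too small to be observed can move an expectation. If, however, both $u$ and $-u$ are close to constraints that are bounded below, their known means allow the data to limit this effect. Such one-sided domination is familiar from the adapted spaces of Choquet (1969) in the moment problem. Our use of sample splitting follows Schick (1986).

Section 2 checks the criterion in examples. Section 3 constructs the weights, Section 4 proves the characterization, and Section 5 treats statistical functionals and M-estimators.

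## 2. Examples of side information

In this section, we apply the theorems of Section 4, with the default envelopes.

**Example 2.1.** Suppose each $u_j$ is bounded. Then $\mathscr U^q(1)=\mathscr U$, and Theorem 4.1(ii) gives the influence function $\psi-\Pi_Q\psi$ at *every* $Q$ and for every $\psi\in L^2(Q)$. Taking indicators from countable generating algebras covers known marginals, equal marginals and symmetry about a known center.

Let $Z=(X_1,\dots,X_d)$ have known marginals. We check that the tangent space is $\mathscr U^\perp$ at every $Q$, so that our estimator is semiparametrically efficient for bounded $\psi$ without any condition on the dependence. Let $h\in L^2(Q)$ satisfy $E(h\mid X_i)=0$ for all $i$, and let $h_t$ be $h$ clipped at $\pm1/(2t)$. Since $Q|h-h_t|=o(t)$, the measure $(1+th_t)Q$ has marginal densities $m_i$, relative to the known marginals, with $E|m_i(X_i)-1|=o(t^2)$. Multiply this measure by $\prod_i\min(1,1/m_i)$. Then add the product of the marginal deficits, scaled to their common mass, as in Altschuler, Weed and Rigollet (2017). This restores the marginals and changes the measure by $o(t^2)$ in total variation. The resulting path is differentiable in quadratic mean with score $h$.

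**Example 2.2.** Suppose each $|u_j|$ is bounded by a multiple of one function $G\ge 1$. Then $\mathscr U^q(G)=\mathscr U$, and Theorem 4.1(ii) applies whenever $QG^q<\infty$. This covers the conditional restriction $E(\rho(Z)\mid X)=0$, with $G=1+|\rho|$.

**Example 2.3.** Let $\mathscr Z=\mathbb R$ and $u_j(z)=z^{k_j}$ for positive integers $k_1<k_2<\cdots$. Then *(K3) holds if and only if infinitely many $k_j$ are even*.

Indeed, if infinitely many are even, then for any $u\in\mathscr U$ and a large even $k_j$ the function $u+\delta z^{k_j}$ is bounded below for all $\delta>0$. Moreover $\mathscr U^4(1)=\mathscr U$. Otherwise the polynomials in $\mathscr U^+(G_j)$ have bounded degree, and are not dense under a normal law. By Theorem 4.3, for some bounded $\psi$ no estimator at all attains the bound throughout the model in which all moments are finite and the odd ones vanish.

**Example 2.4.** Let $Z=(X_1,X_2,\dots)\in\mathbb R^{\mathbb N}$, and suppose the first $d$ moments of each $X_k$ are known. Then (K3) fails for every $d\ge1$. To see this, fix $j$ and a coordinate $k$ on which $G_j$ does not depend. Every member of $\mathscr U^+(G_j)$ has a nonnegative coefficient of $x_k^d$. Hence $-x_k^d$ cannot be approximated under a product of normal laws. If all marginal moments are known, (K3) holds as in Example 2.3.

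High moments are not always needed. On $[0,\infty)^{\mathbb N}$, suppose $EX_k^{a_i}$ is known for all $k$ and $i$, where $a_i=1-1/(i+2)$. Since $\delta x^{a_{i+1}}\pm x^{a_i}$ is bounded below, (K3) holds.

**Example 2.5.** The word "finitary" cannot be dropped from Theorem 4.2. Let $Z=(X,S)\in\mathbb N\times\{-1,1\}$, with constraint functions $\mathbf 1[X=i]$ and $SX^i$, $i\ge1$. Each $\mathscr U^+(G_j)$ involves only finitely many $SX^i$. Taking $S$ to be a fair sign independent of a geometric $X$ shows that (K3) fails. Yet by summing infinite series one can recover all moments of $X$ from $\mu$. Adding the powers of $X$ to the list makes (K3) true and leaves $V(Q)$ unchanged.

## 3. Selecting the constraints

In this section, we choose from the data the finitely many constraints on which the weights are based.

Fix $G\ge1$ and $q>2$, and let $\mathscr C$ be either $\mathscr U^+(G)$ or $\mathscr U^q(G)$. Let $\mathscr D\subset\mathscr C$ be a countable set containing a dense subset of each finite dimensional set $\mathscr C\cap\mathscr U_m$. Under (K1), $\mathscr D$ is dense in $\mathscr C$ in $L^2(Q)$.

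Write $x_\pm=\max(\pm x,0)$, and let $\|\cdot\|_q$ be the norm of $L^q(Q)$. For $g\in\mathscr D$, finitely many $\mu_j$ determine $Qg$ and a number $A(g)$ with

$$\|(g-Qg)_-\|_q\le A(g)\|G\|_q. \tag{3.1}$$

If $g\ge-CG$, take $A(g)=C+|Qg|$. If $\mathscr C=\mathscr U^q(G)$ and $|g|^q\le u'+CG^q$, take $A(g)=2(C+|Qu'|)^{1/q}$; in this case (3.1) holds for $|g-Qg|$ as well.

A *candidate of level* $l\ge2$ consists of functions $g_i,g_i'\in\mathscr D$ for $1\le i\le r$, where $0\le r\le l$, and vectors $a_1,\dots,a_l\in\mathbb Q^r$. Enumerate the candidates of each level. For a given candidate, put

$$w_i=g_i-Qg_i,\qquad w_i'=g_i'-Qg_i',\qquad \bar u_j=u_j-\mu_j .$$

Let $A$ be the largest of the numbers $A(g_i)$, $A(g_i')$ and $1+\|a_j\|_1$, and set

$$\varepsilon=2^{-l},\qquad K=\varepsilon^4\sqrt n/A .$$

Let $[x]$ denote $x$ clipped to $[-K,K]$. Put $b_i=[w_i]$ and $s_i=[w_i]+[w_i']$, and write $w$ and $b$ for the vectors $(w_i)$ and $(b_i)$. The first two steps below are carried out for each $l\ge2$ with $2^l\le\log n$.

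*Step 1.* Let $M$ be the empirical measure of the first $\lfloor\sqrt n\rfloor$ observations. Among the first $n$ candidates of level $l$, propose the first one, if any, such that for all $i,k\le r$ and $j\le l$,

$$|M(w_iw_k)-\delta_{ik}|<\varepsilon^6,\qquad M(\bar u_j-a_j^\top w)^2<\varepsilon^6,\qquad M(w_i+w_i')^2<\varepsilon^6. \tag{3.2}$$

*Step 2.* Now let $M$ be the empirical measure of the $p=\lfloor\varepsilon n\rfloor$ observations that follow the first $\lfloor\sqrt n\rfloor$. Level $l$ *passes* if it has a proposal, $A\le\log n$, and for all $i,k,j$,

$$|M(b_ib_k)-\delta_{ik}|\le\varepsilon,\quad M([\bar u_j]-a_j^\top b)^2\le\varepsilon,\quad Ms_i^2\le\varepsilon^5,\quad \sqrt n\,Ms_i\ge-\varepsilon. \tag{3.3}$$

*Step 3.* Select the proposal of the highest passing level $\hat l$. To the last $N=n-\lfloor\sqrt n\rfloor-\lfloor2^{-\hat l}n\rfloor$ observations assign the empirical likelihood weights

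$$\pi_i=\frac1N\,\frac1{1+\zeta^\top w(Z_i)}>0,\qquad \sum_i\pi_iw(Z_i)=0, \tag{3.4}$$

and put $\hat Q_n=\sum_i\pi_i\delta_{Z_i}$. If no level passes, or (3.4) has no solution, let $\hat Q_n$ be the ordinary empirical measure.

For each $n$ this rule consults finitely many $\mu_j$, and it does not involve $\psi$. Higher levels use shorter test samples. Hence the event $\{\hat l=l\}$ and the selected candidate are determined by the observations used at level $l$. Given the selection, the $N$ weighted observations are therefore i.i.d. from $Q$.

**Lemma 3.1.** *Suppose (K1) holds, $QG^q<\infty$, and $\mathscr C$ is dense in $\mathscr U$ in $L^2(Q)$. Then $\hat l\to\infty$ in probability. With probability tending to one, the selected candidate satisfies, for all $i,k,j$,*

$$|Q(b_ib_k)-\delta_{ik}|\le2\varepsilon,\qquad Q([\bar u_j]-a_j^\top b)^2\le2\varepsilon,\qquad \sqrt n\,Q|w_i-b_i|\le5\varepsilon. \tag{3.5}$$

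*If $\mathscr C=\mathscr U^q(G)$, we may add $Q(w_i-b_i)^2\le\varepsilon$ to these inequalities.*

*Proof.* Fix $l$ and an orthonormal basis $e_1,\dots,e_r$ of the span of $\bar u_1,\dots,\bar u_l$ in $L^2(Q)$. Approximating $e_i$ and $-e_i$ by members of $\mathscr D$ gives a candidate satisfying (3.2) with $M=Q$. Apply the law of large numbers to it and to its finitely many predecessors. With probability tending to one, the proposal is one of these candidates and satisfies (3.2) for $Q$ with weak inequalities.

For these finitely many square integrable functions, clipping at $K\asymp\sqrt n$ changes no observed value, with probability tending to one. The first three conditions in (3.3) thus hold with probability tending to one. In the last one, $\sqrt nM(w_i+w_i')$ has mean zero and variance at most $2\varepsilon^5$. So level $l$ passes with probability at least $1-2l\varepsilon^3-o(1)$. As $l$ is arbitrary, $\hat l\to\infty$.

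Call a candidate *sound* if (3.3) holds for $M=Q$ with the right sides doubled. We claim that an unsound proposal passes with conditional probability at most $16\varepsilon^2$, for large $n$ and all levels. If $|f|\le2\varepsilon^4\sqrt n$ and $Qf^2\ge2\varepsilon^5$, then Chebyshev's inequality and $p\ge\varepsilon n/2$ give

$$P(Mf^2\le Qf^2/2)\le\frac{4\|f\|_\infty^2}{p\,Qf^2}\le16\varepsilon^2 .$$

This proves the claim if some $Qb_i^2>4$, or if the second or third condition of soundness fails. In the remaining case, passing requires $M(b_ib_k)$ or $\sqrt nMs_i$ to deviate from its mean by at least $\varepsilon$. Their variances are at most $8\varepsilon^7$ and $4\varepsilon^4$, which again gives the claim. Since $\sum_l4^{-l}<\infty$ and $\hat l\to\infty$, the selected candidate is sound with probability tending to one.

For a passing level, $A$ and $1/\varepsilon$ are at most $\log n$, so $K\ge\sqrt n/(\log n)^5$. By (3.1), for large $n$,

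$$\sqrt n\,Q(w_i+K)_-\le\sqrt n\,A^qK^{1-q}QG^q\le\varepsilon,$$

and likewise for $w_i'$. The identity $Q(w_i+w_i')=0$ reads

$$Q(w_i-K)_++Q(w_i'-K)_+=-Qs_i+Q(w_i+K)_-+Q(w_i'+K)_- .$$

For a sound candidate the right side is at most $4\varepsilon/\sqrt n$. This proves (3.5). If $\mathscr C=\mathscr U^q(G)$, then also $Q(w_i-b_i)^2\le A^qK^{2-q}QG^q\le\varepsilon$ for large $n$. ∎

## 4. Asymptotic Efficiency

### 4.1 Attaining the bound

**Theorem 4.1.** *Suppose (K1) holds, $QG^q<\infty$, and $\mathscr C$ is dense in $\mathscr U$ in $L^2(Q)$. Let $\psi\in L^2(Q)$.*

*(i) For either choice of $\mathscr C$, the estimator $\hat Q_n\psi$ attains the bound at $Q$.*

*(ii) If $\mathscr C=\mathscr U^q(G)$, then*

$$\hat Q_n\psi=Q\psi+\frac1n\sum_{i=1}^n(\psi-\Pi_Q\psi)(Z_i)+o_p(n^{-1/2}). \tag{4.1}$$

*Proof.* Condition on the selection. By Lemma 3.1 and a subsequence argument, it suffices to consider a deterministic sequence of candidates satisfying the inequalities of that lemma, with $l\to\infty$ and $A,2^l\le\log n$. Let $P_N$ be the empirical measure of the weighted observations and $\mathbb G_N=\sqrt N(P_N-Q)$. Note that $N/n\to1$. Write $\tilde O(x)$ for $O_p(l^cx)$ with some constant $c$, so that $\tilde O(\varepsilon)=o_p(1)$.

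By (3.5), $\sum_i\|w(Z_i)-b(Z_i)\|=\tilde O(\varepsilon\sqrt n)$ and $\sqrt n\|Qb\|\le5l\varepsilon$. Also $K\le\varepsilon\sqrt n$, so each entry of $P_Nbb^\top$ has variance $O(\varepsilon^2)$. Consequently

$$\begin{gathered}
\max_i\|w(Z_i)\|=\tilde O(\varepsilon\sqrt n),\qquad P_N\|w-b\|^2=\tilde O(\varepsilon^2),\\
P_Nww^\top=I+\tilde O(\varepsilon),\qquad \sqrt NP_Nw=\mathbb G_Nb+\tilde O(\varepsilon)=\tilde O(1).
\end{gathered}$$

On the ball $\|\zeta\|\le8\|P_Nw\|$ we have $\max_i|\zeta^\top w(Z_i)|=\tilde O(\varepsilon)$. If $P_Nw=0$, then $\zeta=0$ solves (3.4). Otherwise use $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$. With probability tending to one, the concave function $P_N\log(1+\zeta^\top w)$ is negative on the boundary of the ball. It therefore has an interior maximizer, which solves (3.4).

Equation (3.4) can be written as $P_Nw=P_N\{ww^\top/(1+\zeta^\top w)\}\zeta$, so $\sqrt N\zeta=\mathbb G_Nb+\tilde O(\varepsilon)$. For $f=\psi-Q\psi$,

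$$\hat Q_nf=P_Nf-\zeta^\top P_N\{fw/(1+\zeta^\top w)\}.$$

The Cauchy–Schwarz inequality now gives

$$\sqrt N\hat Q_nf=\mathbb G_Nf-P_N(fb)^\top\mathbb G_Nb+\tilde O(\varepsilon)(P_Nf^2)^{1/2}, \tag{4.2}$$

with the $\tilde O$ term uniform in $f$. Put $\beta=Q(fb)$, which is bounded by (3.5). Each $P_N(fb_i)$ has variance at most $K^2Qf^2/N=O(\varepsilon^2)$. Thus

$$\sqrt N\hat Q_nf=\mathbb G_N(f-\beta^\top b)+o_p(1). \tag{4.3}$$

Since $Qbb^\top=I+o(1)$ in operator norm,

$$Q(f-\beta^\top b)^2=\min_aQ(f-a^\top b)^2+o(1).$$

By (3.5) and $K\to\infty$, the distance from each fixed $\bar u_j$ to the span of $b$ tends to zero. Hence

$$\limsup_n Q(f-\beta^\top b)^2\le V(Q). \tag{4.4}$$

As $\sup|\beta^\top b|=o(\sqrt N)$, the Lindeberg condition holds in (4.3). Every subsequential limit is therefore centered normal with variance at most $V(Q)$. This proves (i).

In case (ii), $\|\beta^\top(w-b)\|_2\to0$. Since $\beta^\top w\in\mathscr U$,

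$$Q(f-\beta^\top w)^2=V(Q)+\|\Pi_Qf-\beta^\top w\|_2^2 .$$

With (4.4), this shows that $f-\beta^\top b\to\psi-\Pi_Q\psi$ in $L^2(Q)$. So (4.3) gives (4.1) with the sum restricted to the last $N$ observations. The omitted initial segment has length $o_p(n)$ and is negligible by Kolmogorov's maximal inequality. ∎

### 4.2 The characterization

**Theorem 4.2.** *Under (K2), the following are equivalent.*

*(a) Condition (K3) holds.*

*(b) For every bounded measurable $\psi$, some finitary estimator attains the bound at every $Q\in\mathscr P$.*

*(c) For some $j$, the estimator $\hat Q_n\psi$ built with $G=G_j$, $q=4$ and $\mathscr C=\mathscr U^+(G_j)$ attains the bound at every $Q\in\mathscr P$ and for every $\psi\in L^2(Q)$.*

Theorem 4.1 shows that (a) implies (c), and (c) plainly implies (b). The remaining implication needs three lemmas.

Let $\mathscr M$ be the space of signed measures $\sigma$ with $|\sigma|G_j<\infty$ for all $j$. Countably many $\sigma_i\in\mathscr M$ always have bounded densities with respect to one member of $\mathscr P$: add the $|\sigma_i|$ with weights $2^{-i}/(1+|\sigma_i|G_i)$ and normalize. For each $m$, choose a finite set $F_m$ on which no nonzero member of $\mathscr U_m$ vanishes identically. Fix $R\in\mathscr P$ giving positive mass to each point of each $F_m$.

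The first lemma shows that certain changes in the known expectations can be undone by an arbitrarily small mass.

**Lemma 4.1.** *Let $\sigma\in\mathscr M$ satisfy $\sigma u\le0$ for all $u\in\mathscr U^+(G_j)$. For every $m$ and $\eta>0$ there is a finitely supported signed measure $\nu$ with*

$$|\nu|G_j\le\eta,\qquad \nu\ge-\eta R,\qquad (\sigma+\nu)u=0\quad\text{for all }u\in\mathscr U_m.$$

*Proof.* The finitely supported measures $\nu_0\ge0$ with $\nu_0G_j\le\eta/2$ define a convex set of linear forms on $\mathscr U_m$. If $-\sigma$ were outside its closure, some $u\in\mathscr U_m$ would satisfy

$$-\sigma u>(\eta/2)\sup_z u_+(z)/G_j(z).$$

The supremum would be finite, so $-u\in\mathscr U^+(G_j)$ and $\sigma(-u)>0$, a contradiction.

Thus $\nu_0$ can be chosen so that the form $\sigma+\nu_0$ on $\mathscr U_m$ is arbitrarily small. Every form on $\mathscr U_m$ is represented by a signed measure on $F_m$ that depends linearly on the form. Subtracting from $\nu_0$ the representative of $\sigma+\nu_0$ gives $\nu$. ∎

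The second lemma supplies a distribution at which $V$ is the information bound for submodels with bounded scores.

**Lemma 4.2.** *For every $\lambda\in\mathscr P$ there is a $Q^*\in\mathscr P$ such that $d\lambda/dQ^*$ exists and is bounded, and $\mathscr U^\perp\subset L^2(Q^*)$ contains a dense sequence of bounded functions.*

*Proof.* Choose bounded functions $f_1,f_2,\dots$ that are dense in $L^2$ of every finite measure, each occurring infinitely often. Put $\lambda_1=\lambda$. Given $\lambda_i$, let $\varphi_i$ be the projection of $f_i$ onto $\mathscr U^\perp$ in $L^2(\lambda_i)$, and let $V_i=\lambda_i\varphi_i^2$. Choose $g_i\in\mathscr U$ with $\lambda_i(f_i-g_i)^2\le V_i+2^{-i}$. The measure $\alpha_i=\varphi_i\lambda_i$ lies in $\mathscr M$ by the Cauchy–Schwarz inequality, and it annihilates $\mathscr U$. Set $\lambda_{i+1}=\lambda_i+t_i|\alpha_i|$, with $t_i>0$ so small that

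$$t_i|\alpha_i|\Big(G_i+\sum_{k\le i}(f_k-g_k)^2\Big)\le2^{-i}.$$

The limit $\lambda^*$ lies in $\mathscr M$, and $\lambda^*(f_i-g_i)^2\le V_i+3\cdot2^{-i}$. The density $h_i=d\alpha_i/d\lambda^*$ is bounded and orthogonal to $\mathscr U$. It satisfies $\lambda^*h_i^2\le V_i$ and $\lambda^*\{h_i(f_i-g_i)\}=V_i$. Hence

$$\lambda^*(f_i-g_i-h_i)^2\le3\cdot2^{-i}.$$

Projecting onto $\mathscr U^\perp$ shows that the $h_i$ are dense in it. Normalize $\lambda^*$ to obtain $Q^*$. ∎

Assume from now on that (K3) fails. For each $j$, some $Q\in\mathscr P$ and $u^*\in\mathscr U$ are such that $u^*$ is outside the $L^2(Q)$-closure of the convex cone $\mathscr U^+(G_j)$. Separating them by a function $h\in L^2(Q)$ gives a measure $\sigma_j=hQ\in\mathscr M$ with

$$\sigma_ju\le0\quad\text{for }u\in\mathscr U^+(G_j),\qquad \sigma_ju^*>0 .$$

The cone contains $\pm1$, so $\sigma_j1=0$. Let $\nu_{jm}$ be given by Lemma 4.1 with $\eta=1/m$.

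By Lemma 4.2, we can choose $Q^*$ so that $R$, the $\sigma_j$ and the $\nu_{jm}$ all have bounded $Q^*$-densities, and so that bounded functions $h_i$ are dense in $\mathscr U^\perp$. Put $\tau_i=h_iQ^*$. Let $\mathscr B$ be the set of probability measures whose $Q^*$-density is bounded and bounded away from zero. For $Q\in\mathscr B$, the densities $d\tau_i/dQ$ are dense in $\mathscr U^\perp\subset L^2(Q)$. Let $\mathscr B_0$ be the countable set of members of $\mathscr B$ that differ from $Q^*$ by a finite rational combination of the $\sigma_j$, $\nu_{jm}$ and $\tau_i$.

For $Q\in\mathscr B_0$, the map

$$\psi\mapsto\sigma_j(\Pi_Q\psi)=Q\{\psi\,\Pi_Q(d\sigma_j/dQ)\}$$

is a nonzero continuous linear form on the Banach space of bounded measurable functions. By Baire's theorem we can fix a bounded $\psi$ with

$$\sigma_j(\Pi_Q\psi)\ne0\qquad\text{for all }j\text{ and all }Q\in\mathscr B_0. \tag{4.5}$$

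This choice does not depend on any estimator. Given an estimator $T_n$ of the mean of $\psi$, put

$$e_n(P,\mu,L)=P^n\big(\sqrt n\,|T_n(\cdot\,;\mu)-P\psi|>L\big).$$

The third lemma says that an estimator attaining the bound makes large errors when the side information is slightly wrong. Its first step is a version of Hájek's (1972) principle that optimality forces asymptotic linearity.

**Lemma 4.3.** *Let $Q\in\mathscr B_0$, and suppose $T_n$ attains the bound at all $Q'\in\mathscr B$ with $\mu(Q')=\mu(Q)$. Fix $j$, $L>0$ and $0<\delta<1/2$. For all large $n$ there is a measure $P=Q+s\tau_i+t\sigma_j$, with rational $s\ge0$ and $t>0$, such that*

$$|P-Q|\le\delta Q,\qquad e_n(P,\mu(Q),L)>3/4 .$$

*Proof.* Put $h=d\sigma_j/dQ$, $\varphi=\psi-\Pi_Q\psi$, $V=V(Q)$ and $a=Q\{h(\psi-\varphi)\}$. By (4.5), $a\ne0$. Choose $\kappa$ with

$$\kappa|a|/2>L+1+3\sqrt{V+1}.$$

Let $\eta>0$ be small. The constants in the $O$ terms below depend only on $V$ and $\|h\|_\infty$.

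Choose $k=d\tau_i/dQ$ with $\|k-\varphi\|_2\le\eta$, and $s_0>0$ with $s_0\|k\|_\infty\le\min(\eta,\delta/2)$. For $0\le s\le s_0$, the measure $Q_s=(1+sk)Q$ satisfies

$$\mu(Q_s)=\mu(Q),\qquad V(Q_s)\le(1+\eta)V,\qquad Q_s\psi=Q\psi+s\gamma,$$

where $\gamma=Q(k\varphi)=V+O(\eta)$. Write $E_s$ for expectation under $Q_s^n$, and put

$$X=\sqrt n\,\{T_n(\cdot\,;\mu(Q))-Q_s\psi\},\qquad \Delta=n^{-1/2}\sum_{m=1}^n\frac{k(Z_m)}{1+sk(Z_m)}.$$

Choose $c\ge1+\eta^{-1/2}$ with $P(|\mathscr N(0,V+1)|>c/2)\le\eta$, and let $Y$ be $X$ clipped at $\pm c$. The function $s\mapsto E_sY$ is Lipschitz and bounded by $c$. For almost every $s$,

$$\frac d{ds}E_sY=\sqrt n\,\big\{E_s(Y\Delta)-\gamma\,Q_s^n(|X|<c)\big\}.$$

The average over $[0,s_0]$ of the expression in braces therefore tends to zero. By (1.1) and Fatou's lemma, the average of $Q_s^n(|X|<c)$ has lower limit at least $1-\eta$, and that of $E_sY^2$ has upper limit at most $(1+\eta)V$. Also $E_s\Delta^2=V+O(\eta)$. Thus the average of $E_s(Y-\Delta)^2$ has upper limit $O(\eta)$.

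By continuity in $s$, for every large $n$ some rational $s$ has $E_s(Y-\Delta)^2=O(\eta)$. The event $H=\{|X-\Delta|>1\}$ is contained in $\{|Y-\Delta|>1\}\cup\{|\Delta|\ge c-1\}$. Hence $Q_s^n(H)=O(\eta)$.

Choose a rational $t$ with $\kappa\le t\sqrt n\le\kappa+1$, and put $P=Q_s+t\sigma_j$. For large $n$, $|P-Q|\le\delta Q$. The chi-square divergence of $P$ from $Q_s$ is at most $2t^2Qh^2$. By the Cauchy–Schwarz inequality,

$$P^n(H)\le\exp\{(\kappa+1)^2Qh^2\}\,Q_s^n(H)^{1/2}\le1/8$$

if $\eta$ is small enough. Outside $H$, the error $\sqrt n(T_n-P\psi)$ is within one of $\Delta-t\sqrt n\,Q(h\psi)$. Under $P^n$, this variable has mean $-t\sqrt n\,(a+O(\eta))$ and, for small $\eta$ and large $n$, variance at most $V+1$. Chebyshev's inequality and the choice of $\kappa$ give $e_n(P,\mu(Q),L)\ge1-1/8-1/9>3/4$. ∎

*Proof of Theorem 4.2.* Suppose (K3) fails, and let $\psi$ satisfy (4.5). Let $T_n$ be finitary and attain the bound on $\mathscr B$. We construct a member of $\mathscr P$ at which $T_n$ is not even $\sqrt n$-consistent. This disproves (b).

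If $P_m\to P$ in total variation and $\mu^{(m)}$ agrees with $\mu$ in its first $m$ coordinates, then Fatou's lemma gives, for fixed $n$,

$$\liminf_m e_n(P_m,\mu^{(m)},L)\ge e_n(P,\mu,L). \tag{4.6}$$

This is the only use of the finitary property.

Start with $Q_1=Q^*$ and $m_1=1$, and suppose $Q_j\in\mathscr B_0$ and $m_j$ have been chosen. Lemma 4.3, with $Q=Q_j$, $L=j$ and small $\delta$, gives $n_j\ge j$ and $P=Q_j+s\tau_i+t\sigma_j$. Put $P_m=P+t\nu_{jm}$. Since $\nu_{jm}\ge-R/m$, we have $P_m\in\mathscr B_0$ for large $m$. Moreover $|P_m-P|G_j\le t/m$, and $\mu(P_m)$ agrees with $\mu(Q_j)$ in its first $m$ coordinates. By (4.6), we can take $Q_{j+1}=P_m$ for a large $m\ge m_j$ so that

$$|Q_{j+1}-Q_j|G_j\le2^{-j}/m_j,\qquad e_{n_j}(Q_{j+1},\mu(Q_{j+1}),j)>3/4. \tag{4.7}$$

By (4.6) again, there is an $m_{j+1}\ge m_j$ with the following property. If $Q\in\mathscr P$ satisfies $|Q-Q_{j+1}|1\le1/m_{j+1}$, and $\mu(Q)$ agrees with $\mu(Q_{j+1})$ in its first $m_{j+1}$ coordinates, then $e_{n_j}(Q,\mu(Q),j)>3/4$.

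By (4.7), the $Q_j$ converge to some $Q_\infty\in\mathscr P$, with $|Q_j-Q_\infty|G_i\to0$ for every $i$. For each $j$, the limit $Q_\infty$ meets both requirements of the preceding paragraph. Hence

$$Q_\infty^{n_j}\big(\sqrt{n_j}\,|T_{n_j}(\cdot\,;\mu(Q_\infty))-Q_\infty\psi|>j\big)>3/4\qquad\text{for all }j.\qquad ∎$$

### 4.3 A fixed value of the side information

**Theorem 4.3.** *Suppose (K2) holds, $\mathscr U$ is infinite dimensional, and each $\mathscr U^+(G_j)$ spans a finite dimensional space. Then there are $\mu^*\in\mu(\mathscr P)$ and a bounded $\psi$ such that no estimator, finitary or not, attains the bound throughout $\{Q\in\mathscr P:\mu(Q)=\mu^*\}$. If a measurable involution of $\mathscr Z$ changes the sign of every $u_j$ and preserves every $G_j$, one may take $\mu^*=0$.*

*Proof.* The $L^2(R)$ seminorm is a norm on $\mathscr U$, so no finite dimensional subspace is dense and (K3) fails. Choose $d_i\uparrow\infty$ with $\mathscr U^+(G_i)\subset\mathscr U_{d_i}$.

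Fix $j$ and $m$. For $i=j,j+1,\dots$ in turn, apply Lemma 4.1 to $\sigma_j$ plus the corrections already made, with envelope $G_i$, space $\mathscr U_{d_{i+1}}$ and $\eta=2^{-i}/m$. After step $i$, the corrected measure annihilates $\mathscr U^+(G_{i+1})$, so the next step is allowed. The sum $\nu_{jm}$ of all corrections lies in $\mathscr M$. It satisfies $|\nu_{jm}|G_j\le1/m$ and $\nu_{jm}\ge-R/m$, and $\sigma_j+\nu_{jm}$ annihilates all of $\mathscr U$.

Repeat the construction of Section 4.2 with these $\nu_{jm}$. Then $\mu(Q_j)=\mu(Q_\infty)=\mu(Q^*)=:\mu^*$ for all $j$. The estimator is only evaluated at $\mu^*$, so (4.6) requires no assumption on it.

For the last assertion, symmetrize $\lambda$ and each added measure $|\alpha_i|$ in the proof of Lemma 4.2. That proof is otherwise unchanged, and it yields a symmetric $Q^*$. ∎

## 5. MELEs for statistical functionals

### 5.1 The weighted empirical process

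**Theorem 5.1.** *Assume the conditions of Theorem 4.1(ii). Let $\mathscr F$ be a pointwise measurable $Q$-Donsker class with a square integrable envelope. Then $\sqrt n(\hat Q_n-Q)$ converges weakly in $\ell^\infty(\mathscr F)$ to a tight centered Gaussian process with covariance $Q\{(f-\Pi_Qf)(g-\Pi_Qg)\}$.*

*Proof.* Center the members of $\mathscr F$, and condition as in the proof of Theorem 4.1. That proof gives convergence of the finite dimensional distributions.

Let $\xi_k$ be independent signs. Symmetrization and the contraction principle give

$$E\sup_f|(P_N-Q)(fb_i)|\le2K\,E\sup_f\Big|\frac1N\sum_k\xi_kf(Z_k)\Big|=O(K/\sqrt N)=O(\varepsilon).$$

The rate of the middle expectation follows from the Donsker property; see van der Vaart and Wellner (1996), Section 2.3. By (4.2), uniformly in $f\in\mathscr F$,

$$\sqrt N\hat Q_nf=\mathbb G_Nf-Q(fb)^\top\mathbb G_Nb+o_p(1).$$

The first term is asymptotically equicontinuous for the $L^2(Q)$ distance.

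For the second term we use Yurinskii's coupling (Pollard (2002), Chapter 10). It implies that a sum of independent centered vectors in $\mathbb R^r$ can be coupled within $o_p(1)$ to a Gaussian vector with the same covariance, provided $r$ times the sum of their third absolute moments tends to zero. Here that quantity is $O(l^3\varepsilon)$. Since $\sup_f\|Q(fb)\|=O(1)$, we may replace $\mathbb G_Nb$ by such a Gaussian vector $\Gamma$.

By (3.5), the increments of $f\mapsto Q(fb)^\top\Gamma$ eventually have variance at most $4Q(f-g)^2$. The Sudakov–Fernique inequality bounds the expected modulus of continuity of this process by twice that of the $Q$-Brownian bridge. This proves asymptotic equicontinuity. ∎

### 5.2 Differentiable functionals and M-estimators

Under the conditions of Theorem 5.1, the functional delta method applies to $T(\hat Q_n)$ for every functional $T$ that is Hadamard differentiable at $Q$ in $\ell^\infty(\mathscr F)$. Taking for $\mathscr F$ the indicators of lower orthants gives the limit of the weighted distribution function on $\mathbb R^d$.

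Estimating functions may be discontinuous in the parameter, as in Tan and Peng (2014).

**Corollary 5.1.** *Assume the conditions of Theorem 4.1(ii). Let $v(z,\vartheta)$ take values in $\mathbb R^k$, and suppose its coordinates, for $\vartheta$ near $\theta\in\mathbb R^k$, form a class as in Theorem 5.1. Suppose $\vartheta\mapsto v(\cdot,\vartheta)$ is continuous in $L^2(Q)$ at $\theta$, and $Qv(\cdot,\vartheta)$ vanishes at $\theta$ with nonsingular derivative $-D$. If $\hat\vartheta_n$ is consistent and $\hat Q_nv(\cdot,\hat\vartheta_n)=o_p(n^{-1/2})$, then, with $v_\theta=v(\cdot,\theta)$,*

$$\hat\vartheta_n=\theta+D^{-1}\frac1n\sum_{i=1}^n(v_\theta-\Pi_Qv_\theta)(Z_i)+o_p(n^{-1/2}).$$

*Proof.* The equicontinuity just proved gives $Qv(\cdot,\hat\vartheta_n)=-\hat Q_nv_\theta+o_p(n^{-1/2})$. Differentiability then yields $\hat\vartheta_n-\theta=O_p(n^{-1/2})$ and $D(\hat\vartheta_n-\theta)=\hat Q_nv_\theta+o_p(n^{-1/2})$. Now apply (4.1). ∎

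## REFERENCES

Altschuler, J., Weed, J. and Rigollet, P. (2017), "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *Adv. Neural Inf. Process. Syst.*, 30.

Bahadur, R. R. and Savage, L. J. (1956), "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, 27, 1115–1122.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991), "Efficient estimation of linear functionals of a probability measure P with known marginal distributions," *Ann. Statist.*, 19, 1316–1346.

Chang, J., Chen, S. X. and Chen, X. (2015), "High dimensional generalized empirical likelihood for moment restrictions with dependent data," *J. Econometrics*, 185, 283–304.

Choquet, G. (1969), *Lectures on Analysis*, Vol. II, New York: Benjamin.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003), "Empirical likelihood estimation and consistent tests with conditional moment restrictions," *J. Econometrics*, 117, 55–93.

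Hájek, J. (1972), "Local asymptotic minimax and admissibility in estimation," *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 1, 175–194.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009), "Extending the scope of empirical likelihood," *Ann. Statist.*, 37, 1079–1111.

Klaassen, C. A. J. (1987), "Consistent estimation of the influence function of locally asymptotically linear estimators," *Ann. Statist.*, 15, 1548–1562.

Koshevnik, Yu. A. and Levit, B. Ya. (1976), "On a non-parametric analogue of the information matrix," *Theory Probab. Appl.*, 21, 738–753.

Owen, A. (1990), "Empirical likelihood ratio confidence regions," *Ann. Statist.*, 18, 90–120.

Owen, A. (2001), *Empirical Likelihood*, London: Chapman & Hall/CRC.

Peng, H. and Schick, A. (2005), "Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach," *J. Multiv. Anal.*, 95, 385–409.

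Pollard, D. (2002), *A User's Guide to Measure Theoretic Probability*, Cambridge: Cambridge University Press.

Qin, J. and Lawless, J. (1994), "Empirical likelihood and general estimating equations," *Ann. Statist.*, 22, 300–325.

Ritov, Y. and Bickel, P. J. (1990), "Achieving information bounds in non and semiparametric models," *Ann. Statist.*, 18, 925–938.

Schick, A. (1986), "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, 14, 1139–1151.

Tan, F. and Peng, H. (2014), "An easy empirical likelihood approach to efficient estimation in models with side information," *JSM Proceedings*, American Statistical Association.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wang, S. and Peng, H., "Maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints," manuscript, https://math.indianapolis.iu.edu/~hanxpeng/melelf-24.pdf.
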